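\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{{\rm E}}
\def\T{\top}
\def\XIC{{\rm XIC}}
\def\CRIC{{\rm CRIC}}
\def\cJ{\mathcal{J}}
\def\cL{\mathcal{L}}
\allowdisplaybreaks

\title{\normalsize\bf Doubly Robust Criterion for the True Causal Risk\\ with Exponentially Small Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Doubly robust estimation protects a causal analysis against a wrong model for the assignment or for the outcome, and a criterion for selecting the regression structure should give the same protection. The criterion of Baba and Ninomiya (2021) does so only in part. Its risk function is weighted by the limit of the fitted propensity score, so the target changes when that score is misspecified, and its bias is evaluated through a weak limit, without a rate. In this paper, we construct criteria for the Kullback--Leibler risk with the true weights, and we bound their actual bias when an unknown one of the two working models is correct. By extrapolating cross-validation over two sample sizes, we obtain asymptotic unbiasedness with up to $N^{1-\kappa}$ parameters, where $N$ is the sample size and $\kappa>0$ is arbitrary, without sparsity. In fixed dimension, we give a closed-form criterion with bias $O(N^{-1})$. For analytic models, we give a criterion without tuning parameters whose bias is $O(e^{-cN})$ and which differs from the closed form by only $O(N^{-1/2})$. Lower bounds show that no criterion has uniformly superexponential bias decay and that the exponent one in the dimension cannot be raised.

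\medskip\noindent
Keywords: Cross-validation; Generalized jackknife; Information criterion; Minimax bias; Model selection; Propensity score analysis
\end{abstract}

\section{Introduction}

Suppose that each subject has one potential outcome for every treatment and that we see only the outcome of the treatment received. A regression structure for the potential outcomes is then commonly fitted by doubly robust estimation (Scharfstein et al.\ 1999; Bang and Robins 2005). This method combines a working model for the assignment with a working model for the outcome given the confounders, and one correct model suffices for consistency. When several regression structures compete, we would like to choose among them by an equally tolerant information criterion.

As an example, take a binary outcome, two treatments and one binary confounder, and compare the model that has a treatment effect with the model that has none. If the confounder is omitted from the propensity score but included in the outcome model, the doubly robust estimator recovers the effect. An inverse-probability-weighted log-likelihood, however, scores this estimate against data that are still confounded. Section \ref{sec:risk} gives numbers for which it prefers the model without an effect by a margin proportional to the sample size $N$. No bounded penalty can repair this.

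The weighted log-likelihood was made into a criterion by Platt et al.\ (2013), and Baba et al.\ (2017) found the appropriate penalty for linear models. The closest work to ours is Theorem 3 of Baba and Ninomiya (2021), which gives a penalty for general models of fixed dimension that allows one working model to be wrong. Ninomiya (2022) extended it to sparse estimation. That theorem concerns a risk weighted by the limit of the fitted propensity score, and its authors regard the risk with the true weights as not admitting a practical criterion. Moreover, it evaluates the expectation of a weak limit rather than the bias itself. The reweighted Bayesian criterion of Chen and Shpitser (2026) addresses selection consistency and requires consistently estimated weights.

In this paper, we treat the true risk $R_N$ of the full-sample doubly robust estimator. As for AIC (Akaike 1973), $R_N$ is scaled to be of order $N$, and asymptotic unbiasedness means a bias of $o(1)$. With either working model wrong, and with the candidate model possibly wrong as well, we obtain a bias smaller than any prescribed power of $N^{-1}$ for up to $N^{1-\kappa}$ parameters (Theorem \ref{th1}), a closed-form criterion with bias $O(N^{-1})$ (Theorem \ref{th2}), and, for analytic models, a bias of $O(e^{-cN})$ (Theorem \ref{th3}). The exponential order and the exponent of the dimension are both optimal (Theorem \ref{th4}). The same upper bounds hold for the risk of Baba and Ninomiya.

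Several of our tools are borrowed. Cross-validation with a doubly robust loss goes back to van der Laan and Dudoit (2003); see also Kennedy et al.\ (2023). The closed-form calculation is in the manner of Konishi and Kitagawa (1996). Cancelling bias by combining sample sizes is the generalized jackknife (Schucany et al.\ 1971), developed for smooth functionals by Jiao and Han (2020) and Koltchinskii (2024). Other high-order corrections for functionals are given by Robins et al.\ (2008) and Chang and Kuchibhotla (2026). For ordinary cross-validation in fixed dimension, Yanagihara and Fujisawa (2012) attain any fixed order of bias. Our setting differs in that the loss must itself be estimated, so two sample sizes have to be extrapolated to different limits. We also let the dimension, or the order of extrapolation, grow with $N$. We know of no earlier causal information criterion with the guarantees of Theorem \ref{th1} or Theorem \ref{th3}.

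Section \ref{sec:prep} sets out the model and conditions. Section \ref{sec:crit} introduces the risk and derives the first two criteria, and Section \ref{sec:exp} derives the exponentially accurate one. Section \ref{sec:low} proves the lower bounds. Section \ref{sec:ext} covers other risks, and Section \ref{sec:con} concludes.

\section{Preparation}
\label{sec:prep}
\subsection{Model and assumption}

For $h\in\{1,\ldots,H\}$, let $t^{(h)}\in\{0,1\}$ indicate the $h$-th treatment, with $\sum_ht^{(h)}=1$, and let $y^{(h)}$ be the potential outcome. We observe $u=(y,t,z)$, where $y=\sum_ht^{(h)}y^{(h)}$, $t=(t^{(1)},\ldots,t^{(H)})$, and $z$ collects the covariates. We assume that $y^{(h)}$ and $t^{(h)}$ are independent given $z$, and that $e_0^{(h)}(z)\equiv\E(t^{(h)}\mid z)>0$. The data $u_1,\ldots,u_N$ and a further observation $u_0$ are independent with law $P$.

A candidate model is a family $f(y^{(h)}\mid x^{(h)};\theta)$, $\theta\in\Theta$, where $x^{(h)}$ is a known function of $z$. It need not contain the truth. Constants $d^{(k)}\ge0$ specify the target population, in which the $k$-th group is enlarged by the factor $d^{(k)}$. They cover the effects on the whole population, on the treated and on the untreated. The causal loss is
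\[
L(\theta)\equiv-2\sum_{h,k=1}^Hd^{(k)}\,\E\{e_0^{(k)}(z)\log f(y^{(h)}\mid x^{(h)};\theta)\}.
\]

We write $|\cdot|$ for the Euclidean or operator norm, $\|W\|_q=(\E|W|^q)^{1/q}$, and $[x]_b=\max\{-b,\min(x,b)\}$. For a set $S\subset\{1,\ldots,N\}$, $P_S$ denotes the average over $\{u_i:i\in S\}$, and $P_N$ is the average over all the data.

\subsection{Semiparametric estimation}

Let $e^{(h)}(z;\alpha)$ and $p^{(h)}(y\mid z;\beta)$ be the working models. Put $w^{(h)}=\sum_kd^{(k)}e^{(k)}/e^{(h)}$, and let $g^{(h)}(z;\theta,\beta)$ be the expectation of $\log f(\cdot\mid x^{(h)};\theta)$ under $p^{(h)}$. We write $\eta=(\alpha,\beta)\in\mathcal{H}$ and $\gamma=(\theta,\eta)\in\Gamma=\Theta\times\mathcal{H}\subset\mathbb{R}^D$. The augmented loss is
\[
\ell(u;\gamma)\equiv-2\sum_{h=1}^H\Big[t^{(h)}w^{(h)}(z;\alpha)\{\log f(y\mid x^{(h)};\theta)-g^{(h)}(z;\theta,\beta)\}+\sum_{k=1}^Hd^{(k)}t^{(k)}g^{(h)}(z;\theta,\beta)\Big].
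\]
Let $\psi(u;\gamma)$ stack $\partial\ell/\partial\theta$ and the likelihood scores of the two working models. The estimator $\hat\gamma_S=(\hat\theta_S,\hat\eta_S)$ is a measurably chosen root of $P_S\psi(\gamma)=0$ in $\Gamma$, or a preassigned point of $\Gamma$ if there is no root. The subscript is dropped for the full sample, so $\hat\theta$ is the doubly robust estimator used by Baba and Ninomiya (2021).

Let $\gamma^\dagger=(\theta^\dagger,\eta^\dagger)$ solve $\E\psi(u;\gamma)=0$. Except in Section \ref{sec:ext}, we assume that either $e^{(h)}(z;\alpha^\dagger)$ is correct for all $h$ or $p^{(h)}(y\mid z;\beta^\dagger)$ is correct for all $h$. Put $g_0^{(h)}=\E\{\log f(y^{(h)}\mid x^{(h)};\theta)\mid z\}$, and assume that the expectations below exist. Conditioning on $z$ gives, for every $\theta$,
\begin{align}
\E\ell(u;\theta,\eta^\dagger)-L(\theta)=-2\sum_h\E\Big[\Big\{e_0^{(h)}w^{(h)}(z;\alpha^\dagger)-\sum_kd^{(k)}e_0^{(k)}\Big\}\{g_0^{(h)}-g^{(h)}(z;\theta,\beta^\dagger)\}\Big]=0,
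\label{dr}
\end{align}
because one of the two factors vanishes.

\subsection{Regularity conditions}

The law and the models may depend on $N$; when they do not, we speak of the fixed setting. The constants $\kappa,\rho>0$, $s$, $C$, $C_q$ and $C_{r,q}$ below do not depend on $N$.

\begin{itemize}
\item[(C1)] $D\le N^{1-\kappa}$. There is an $s\times D$ matrix $Z=Z(u)$, block diagonal with respect to $(\theta,\eta)$, such that $\psi(u;\gamma)=Z^\T\varphi(u;Z\gamma)$ and $\ell(u;\gamma)=\zeta(u;Z\gamma)$.
\item[(C2)] $\Gamma$ contains the ball of radius $\rho$ about $\gamma^\dagger$. The functions $\varphi(u;\cdot)$ and $\zeta(u;\cdot)$ are smooth on the ball of radius $\rho$ about $Z\gamma^\dagger$. For all $r\ge0$ and $q\ge1$, the suprema of their $r$-th derivatives over this ball have $L^q$ norm at most $C_{r,q}$. Also, $\sup_{\theta\in\Theta}\|\ell(u;\theta,\eta^\dagger)\|_2\le N^C$.
\item[(C3)] With $J\equiv\E\{\partial\psi(u;\gamma^\dagger)/\partial\gamma^\T\}$, we have $|J^{-1}|\le C$ and $|\E Z^\T Z|\le C$. For all $q\ge2$ and all $\mathbb{R}^s$-valued functions $a(u)$, we have $\|Z\|_q\le C_q\sqrt D$ and $\|ZJ^{-1}\E(Z^\T a)\|_q\le C_q\|a\|_q$.
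\item[(C4)] Either (i) a root of $P_S\psi$ with nonsingular Jacobian is always the only root in $\Gamma$; or (ii) the setting is fixed, $Z$ is the identity, $\Gamma$ is compact, $\gamma^\dagger$ is the only zero of $\E\psi$ in $\Gamma$, and $\psi(u;\cdot)$ has a Lipschitz constant on $\Gamma$ with all moments finite.
\end{itemize}

In the fixed setting, one may take $Z$ to be the identity. Then (C1) is automatic and (C3) says only that $J$ is nonsingular. In increasing dimension, $Z\gamma$ is the list of linear predictors. If $|J^{-1}|\le C$ and $\|Zv\|_q\le C_q|v|$ for all $v$ and $q$, as for sub-Gaussian regressors, then (C3) holds because $|\E Z^\T a|\le C\|a\|_2$. Section \ref{sec:low} verifies (C3) for a stratified design, which is not of this kind.

For a multinomial logit assignment model and logistic or known-variance Gaussian regressions, the derivative bounds in (C2) hold if $y$ and $Z\gamma^\dagger$ are uniformly sub-Gaussian. For these models, (C4)(i) holds too. Indeed, the equations are triangular, and each of $\alpha$, $\beta$ and $\theta$ is a stationary point of a convex function.

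\section{Criterion for the true causal risk}
\label{sec:crit}
\subsection{Risk function}
\label{sec:risk}

Our target is
\begin{align}
R_N\equiv N\,\E L(\hat\theta)=N\,\E\ell(u_0;\hat\theta,\eta^\dagger),
\label{risk}
\end{align}
where the second equality is \eqref{dr}. This is the risk of Baba and Ninomiya (2021) with the true weight $\sum_kd^{(k)}e_0^{(k)}/e_0^{(h)}$ in place of $w^{(h)}(z;\alpha^\dagger)$.

The distinction affects which model is selected. Let $H=2$ and $d^{(1)}=d^{(2)}=1$, and let $z$ be uniform on $\{0,1\}$. For $z=0,1$, let $e_0^{(1)}(z)=1/4,\,3/4$ and $\E(y^{(1)}\mid z)=4/5,\,2/5$. Let $y^{(1)}$ be binary and $y^{(2)}$ be an independent fair coin. We use a constant propensity model and a saturated outcome model.

The candidate with a treatment effect is true, and its fitted probabilities tend to $(3/5,1/2)$. Those of the candidate without an effect tend to $(11/20,11/20)$. The latter therefore has a larger $R_N$, by a positive multiple of $N$. On the other hand, the observed mean is $1/2$ in both groups, and the fitted weights tend to $2$. The criterion DRIC of Baba and Ninomiya is minus twice the weighted log-likelihood plus a penalty that is bounded in probability. Hence ${\rm DRIC}/N$ tends to $-\log(0.24\times0.25)=-\log0.06$ for the true candidate and to $-\log0.2475^2<-\log0.061$ for the false one. DRIC thus selects the false candidate with probability tending to one, although the outcome model is correct.

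\subsection{Extrapolation over two sample sizes}

For a training set $S$ and a validation set $V$, define
\[
T(S,V)\equiv\big[P_V\ell(\cdot\,;\hat\theta_S,\hat\eta_V)\big]_N.
\]
The truncation only controls rare events. In view of \eqref{risk}, we would like disjoint sets with $|S|=N$ and $|V|=\infty$. We therefore extrapolate in $(1/|S|,1/|V|)$ to the point $(1/N,0)$.

For $1\le m\le N/4$, take the sizes $n_a=(m+a)\lfloor N/(4m)\rfloor$, $a=1,\ldots,m$, which lie in $[N/8,N/2]$. The Lagrange weights for the nodes $1/n_a$ are
\[
c_a(x)=\prod_{b\ne a}\frac{n_a(1-xn_b)}{n_a-n_b}.
\]
For a statistic $W(S,V)$, let $\bar W(n,n')$ be its average over all disjoint pairs of sizes $n$ and $n'$, and put
\[
\cJ_mW\equiv\sum_{a,b=1}^mc_a(1/N)\,c_b(0)\,\bar W(n_a,n_b),\qquad\XIC_m\equiv N\cJ_mT.
\]
We call $\XIC_m$ the extrapolated information criterion. It uses neither derivatives nor knowledge of which working model is correct. For $0\le x\le1/N$,
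\[
\sum_a|c_a(x)|\le\sum_a\frac{(2m)^{m-1}}{(a-1)!\,(m-a)!}=\frac{4^{m-1}m^m}{m!}\le11^m.
\]

We next examine $\cJ_m$ on polynomials. A polynomial of degree at most $m$ in each of two probability measures is a map $G(Q,Q')=\int\chi\,dQ^{\otimes m}dQ'^{\otimes m}$. Here the kernel $\chi$ is nonrandom, may depend on $P$ and $N$, and is integrable even when arguments are repeated.

Group the terms of $G(P_S,P_V)$ by the partitions $\pi$ and $\pi'$ of $\{1,\ldots,m\}$ that record equal indices in the two groups of arguments. Averaging over disjoint pairs gives
\[
\bar G(n,n')=\sum_{\pi,\pi'}\nu_{|\pi|}(1/n)\,\nu_{|\pi'|}(1/n')\,U_{\pi\pi'},\qquad\nu_j(x)=x^{m-j}\prod_{l=1}^{j-1}(1-lx).
\]
In this formula, $U_{\pi\pi'}$ is the full-sample average of $\chi$ with a distinct observation assigned to each block, and it does not depend on $(n,n')$. Each $\nu_j$ has degree $m-1$, so interpolation with $m$ or more nodes is exact. Since $\nu_j(0)=0$ unless $j=m$, extrapolation leaves only the partition $\pi'$ into singletons, while $\pi$ has its weight for sample size $N$. This proves the following.

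\begin{lemma}
\label{lem1}
For any $W$ and $q\ge1$, $\|\cJ_mW\|_q\le121^m\max_{S,V}\|W(S,V)\|_q$, the maximum being over the pairs used. If $G$ has degree at most $m$ in each argument, then $\cJ_{m'}G$ is the same random variable for all $m\le m'\le N/4$, and $\E\cJ_mG=\E G(P_N,P)$.
\end{lemma}

\subsection{Stochastic expansion}

We now approximate $T$ and $R_N/N$ by one polynomial, under (C1)--(C4). All index sets have size at least $N/8$, and $Z_i=Z(u_i)$.

Put $\epsilon=(D/N)^{1/2}\le N^{-\kappa/2}$. Adapting a notation from random matrix theory, we write $W\prec a$ if $\|W\|_q\le C_{q,\tau}N^\tau a$ for all $q\ge1$ and $\tau>0$, uniformly in all indices. This relation passes to products, to conditional expectations, and to maxima of polynomially many variables. An event is called overwhelming if its complement has probability $O(N^{-A})$ for every $A$.

Two known inequalities are needed. Let $W^{[j]}$ be $W$ with $u_j$ replaced by an independent copy $\tilde u_j$, and put $\Delta_jW=W^{[j]}-W$. Theorem 2 of Boucheron et al.\ (2005) implies that, for scalar $W$ and $q\ge2$,
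\begin{align}
\|W-\E W\|_q\le4\sqrt q\,\Big\|\Big\{\sum_j(\Delta_jW)^2\Big\}^{1/2}\Big\|_q.
\label{es}
\end{align}
By Theorem 1.6 of Tropp (2012), a sum of independent centered $D\times D$ matrices $Y_i$ has norm above $x$ with probability at most $2D\exp\{-x^2/(2\sigma^2+2bx/3)\}$. Here $|Y_i|\le b$, and $\sigma^2$ bounds both $|\sum_i\E Y_iY_i^\T|$ and $|\sum_i\E Y_i^\T Y_i|$.

Let $A(u)\prec1$ be an $s\times s$ matrix, and restrict $Z^\T AZ$ to the event that $|A|\le N^\tau$ and $|Z|^2\le N^\tau D$. The discarded part has moments smaller than any power of $N^{-1}$. For the retained part, $b\le2N^{2\tau}D$ and $\sigma^2\le CN^{1+3\tau}D$ by (C3). Hence
\begin{align}
(P_S-P)(Z^\T AZ)\prec\epsilon,\qquad\mathbf{Z}\prec\sqrt N,
\label{mat}
\end{align}
where $\mathbf{Z}$ is the $sN\times D$ matrix that stacks $Z_1,\ldots,Z_N$.

Let $\varphi_r(u)$ and $\zeta_r(u)$ be the $r$-th derivatives of $\varphi$ and $\zeta$ at $Z\gamma^\dagger$, divided by $r!$ and viewed as $r$-linear maps. Define $\delta_1(Q)=-J^{-1}Q(Z^\T\varphi_0)$ and, for $k\ge2$,
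\begin{align}
\delta_k(Q)=-J^{-1}(Q-P)(Z^\T\varphi_1Z)\,\delta_{k-1}-J^{-1}\sum_{r=2}^k\ \sum_{k_1+\cdots+k_r=k}Q\big(Z^\T\varphi_r[Z\delta_{k_1},\ldots,Z\delta_{k_r}]\big),
\label{rec}
\end{align}
where all $k_l\ge1$. By induction, $\delta_k$ is a polynomial in $Q$ of degree at most $2k-1$, and $\delta_k(P)=0$.

To measure these terms, we say that a function $v$ of $u_1,\ldots,u_N$ with values in $\mathbb{R}^D$ has order $k$ if
\begin{align}
v\prec\epsilon^k,\qquad Z_iv&\prec\epsilon^k\quad(0\le i\le N),\label{ord1}\\
(\Delta_1v,\ldots,\Delta_Nv)\prec\epsilon^{k-1}N^{-1/2},\qquad\Delta_jv&\prec\epsilon^kN^{-1/2}\quad(1\le j\le N).\label{ord2}
\end{align}
The first bound in \eqref{ord2} concerns the operator norm of a $D\times N$ matrix. From \eqref{ord2}, \eqref{mat} and $Z_i\prec\sqrt D$, it follows that
\begin{align}
\sum_{j=1}^N|Z_i\Delta_jv|^2\prec\epsilon^{2k}\quad(0\le i\le N),\qquad\sum_{i=1}^N|Z_i\Delta_jv|^2\prec\epsilon^{2k}\quad(1\le j\le N).
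\label{rowcol}
\end{align}

First, we consider products. Let $v_1,\ldots,v_r$ have orders $k_1,\ldots,k_r\ge1$ with sum $k$, and let $a(u)\prec1$ be $r$-linear. Let $\mathbf{H}$ be the matrix with blocks
\[
H_{ij}=a(u_i)[Z_iv_1^{[j]},\ldots,Z_iv_r^{[j]}]-a(u_i)[Z_iv_1,\ldots,Z_iv_r]\qquad(1\le i,j\le N).
\]
We claim that
\begin{align}
\mathbf{H}\prec\epsilon^{k-1},\qquad\text{and each column of $\mathbf{H}$ is}\prec\epsilon^k.
\label{H}
\end{align}
To see this, expand $H_{ij}$ in the factors $Z_i\Delta_jv_l$. A term with one such factor gives a block diagonal matrix of norm $\prec\epsilon^{k-k_l}$ multiplied by $\mathbf{Z}(\Delta_1v_l,\ldots,\Delta_Nv_l)$. It satisfies \eqref{H} by \eqref{mat} and \eqref{ord2}. For a term with two or more such factors, apply the Cauchy--Schwarz inequality and \eqref{rowcol} to two of them, and bound the other factors by their maxima. All row sums and column sums of the block norms are then $\prec\epsilon^k$. The Schur test gives operator norm $\prec\epsilon^k$, and \eqref{H} follows.

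Next, we show by induction that $\delta_k(P_S)$ has order $k$. Up to sign, it is a finite sum of vectors $v$ of the following three types, the first occurring only for $k=1$:
\[
J^{-1}P_S(Z^\T\varphi_0),\qquad J^{-1}(P_S-P)(Z^\T\varphi_1Z)\delta_{k-1},\qquad J^{-1}P_S\big(Z^\T\varphi_r[Z\delta_{k_1},\ldots,Z\delta_{k_r}]\big).
\]
Replacing $u_j$ changes both the explicit $P_S$ and the lower-order $\delta$'s. Thus
\[
\Delta_jv=\frac{1\{j\in S\}}{|S|}J^{-1}(\tilde Z_j^\T\tilde\omega_j-Z_j^\T\omega_j)+\Xi_j .
\]
According to the type, $\omega_j$ and $\tilde\omega_j$ are the values at $u_j$ and $\tilde u_j$ of $\varphi_0$, $\varphi_1Z\delta^{[j]}_{k-1}$ or $\varphi_r[Z\delta^{[j]}_{k_1},\ldots,Z\delta^{[j]}_{k_r}]$, and $\Xi_j$ is
\[
0,\qquad J^{-1}(P_S-P)(Z^\T\varphi_1Z)\Delta_j\delta_{k-1},\qquad\text{or}\qquad|S|^{-1}J^{-1}\sum_{i\in S}Z_i^\T H_{ij}.
\]
The pairs $(u_j,\delta_l^{[j]})$ and $(\tilde u_j,\delta_l^{[j]})$ are distributed as $(u_0,\delta_l)$ and $(u_j,\delta_l)$. Hence $\omega_j,\tilde\omega_j\prec\epsilon^{k-1}$ by the induction hypothesis. The first part of $\Delta_jv$ therefore has norm $\prec\sqrt D\epsilon^{k-1}/N$, and by \eqref{mat} the matrix with these columns has norm $\prec\epsilon^{k-1}N^{-1/2}$. The $\Xi_j$ obey the same bounds by \eqref{mat} and \eqref{H}. This proves \eqref{ord2}, and hence \eqref{rowcol}, for $v$.

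In every case, $\E v=J^{-1}\E(Z^\T a)$ for a function $a(u)\prec\epsilon^k$. For the first type, $a=0$. For the third, take any $j\in S$ and let $a(u_j)$ be the conditional expectation of $\varphi_r(u_j)[Z_j\delta_{k_1},\ldots,Z_j\delta_{k_r}]$ given $u_j$. For the second, $\delta_{k-1}^{[j]}$ is independent of $u_j$, so that
\[
\E v=-J^{-1}\E\{Z_j^\T\varphi_1(u_j)Z_j\Delta_j\delta_{k-1}\},\qquad Z_j\Delta_j\delta_{k-1}\prec\sqrt D\,\epsilon^{k-1}N^{-1/2}=\epsilon^k,
\]
and we again condition on $u_j$.

Condition (C3) now gives $Z_0\E v\prec\epsilon^k$. Applying \eqref{es} given $u_0$, together with \eqref{rowcol}, gives $Z_0(v-\E v)\prec\epsilon^k$. For $i\ge1$, write $Z_iv=Z_iv^{[i]}-Z_i\Delta_iv$. The first term is distributed as $Z_0v$, and the second is $\prec\epsilon^{k+1}$. The bound $v\prec\epsilon^k$ follows from \eqref{mat} for the second and third types, and from \eqref{es} applied to each coordinate for the first. The induction is complete.

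We now connect these terms with the estimator. Fix $k$, put $k^*=k+\lceil4/\kappa\rceil$, and let $\tilde\gamma=\gamma^\dagger+\sum_{l\le k^*}\delta_l(P_S)$. The remaining bounds in this paragraph hold on an overwhelming event on which $|\tilde\gamma-\gamma^\dagger|$, all $|Z_i(\tilde\gamma-\gamma^\dagger)|$ and all $|Z_i|/N$ are at most $\rho/4$. By Taylor's theorem, \eqref{rec} cancels all terms of order at most $k^*$, leaving
\[
P_S\psi(\tilde\gamma)=(P_S-P)(Z^\T\varphi_1Z)\delta_{k^*}+\frac1{|S|}\sum_{i\in S}Z_i^\T o_i,\qquad o_i\prec\epsilon^{k^*+1}.
\]
Thus $P_S\psi(\tilde\gamma)\prec\epsilon^{k^*+1}\le N^{-2}\epsilon^{k+1}$. Uniformly over the ball of radius $1/N$ about $\tilde\gamma$, we have $Z_i(\gamma-\gamma^\dagger)\prec\epsilon$. By (C2) and \eqref{mat}, the Jacobian of $P_S\psi$ on this ball differs from $J$ by $\prec\epsilon$. With overwhelming probability, $\gamma\mapsto\gamma-J^{-1}P_S\psi(\gamma)$ is therefore a contraction of the ball into itself with constant $1/2$. Its fixed point is a root with nonsingular Jacobian, within $2|J^{-1}P_S\psi(\tilde\gamma)|$ of $\tilde\gamma$.

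Under (C4)(i), this root is $\hat\gamma_S$. Under (C4)(ii), a finite net shows that $\sup_\Gamma|(P_S-P)\psi|$ is below any given constant with overwhelming probability. All roots then lie in a small fixed ball about $\gamma^\dagger$. With overwhelming probability, the Jacobian is within $1/(2|J^{-1}|)$ of $J$ on that ball, so $P_S\psi$ is injective there and the same conclusion holds. Thus, on an overwhelming event,
\begin{align}
\hat\gamma_S-\gamma^\dagger-\sum_{l\le k}\delta_l(P_S)\prec\epsilon^{k+1},\qquad Z_i\Big\{\hat\gamma_S-\gamma^\dagger-\sum_{l\le k}\delta_l(P_S)\Big\}\prec\epsilon^{k+1}\quad(0\le i\le N).
\label{root}
\end{align}

Finally, we expand the loss. Let $v_l(Q,Q')$ consist of the $\theta$-part of $\delta_l(Q)$ and the $\eta$-part of $\delta_l(Q')$. Since $Z$ is block diagonal, $v_l(P_S,P_V)$ has order $l$. Put
\[
G_k(Q,Q')=\sum_{r=0}^k\ \sum_{k_1+\cdots+k_r\le k}Q'\big(\zeta_r[Zv_{k_1},\ldots,Zv_{k_r}]\big),
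\]
which has degree at most $2k$ in each argument.

Taylor's theorem and \eqref{root} give $T(S,V)-G_k(P_S,P_V)\prec\epsilon^{k+1}$ on an overwhelming event. The complement contributes negligibly, because $|T|\le N$ and $G_k\prec1$. We expand $\ell(u_0;\hat\theta,\eta^\dagger)$ in the same way, using \eqref{root} with $i=0$ and $\delta_l(P)=0$. There the complement is handled by the Cauchy--Schwarz inequality and the last part of (C2).

For the fluctuation of $G_k$, apply $\Delta_j$ to one of its terms. The result is $|V|^{-1}\sum_{i\in V}H_{ij}$, which is absent for $r=0$, plus a change in the explicit $P_V$ that is $\prec1/N$. By \eqref{H}, the sum of squares over $j$ is $\prec1/N$, and \eqref{es} applies. We record these conclusions as a lemma.

\begin{lemma}
\label{lem2}
Under (C1)--(C4), for each $k\ge1$ and all $S$ and $V$ of size at least $N/8$, disjoint or not,
\begin{gather*}
T(S,V)-G_k(P_S,P_V)\prec\epsilon^{k+1},\qquad R_N/N-\E G_k(P_N,P)\prec\epsilon^{k+1},\\
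G_k(P_S,P_V)-\E G_k(P_S,P_V)\prec N^{-1/2}.
\end{gather*}
\end{lemma}

\subsection{Case of increasing dimension}

Write $\XIC_{2k}/N=\cJ_{2k}G_k+\cJ_{2k}(T-G_k)$. By Lemmas \ref{lem1} and \ref{lem2}, the second term is $\prec\epsilon^{k+1}$. The first has expectation $\E G_k(P_N,P)$ and deviates from it by $\prec N^{-1/2}$. Our first theorem follows.

\begin{theorem}
\label{th1}
Assume (C1)--(C4) and that one of the two working models is correct. For every fixed $k\ge1$ and $\tau>0$,
\[
\E(\XIC_{2k})-R_N=O\{N^{1+\tau}(D/N)^{(k+1)/2}\}.
\]
In particular, if $k+1>2/\kappa$, then the bias tends to zero and $\|\XIC_{2k}-R_N\|_2=O(N^{1/2+\tau})$.
\end{theorem}

We propose $\XIC_{2k}$ when there are many parameters. The candidate model and both working models may all have dimension of order $N^{1-\kappa}$. The last bound shows that removing the bias preserves the usual $\sqrt N$ fluctuation of a log-likelihood, up to the factor $N^\tau$.

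\subsection{Case of fixed dimension}

In the fixed setting, the leading correction can be written out. Substitute $Q=P+(Q-P)$ in \eqref{rec}. Then $\delta_k$ becomes a polynomial in finitely many centered averages, with no monomial of degree below $k$. Accordingly,
\[
G_4(Q,Q')=W_0+W_1+W_2+\cdots,
\]
where $W_j$ is homogeneous of degree $j$ in the centered averages under $Q$ and $Q'$. The averaged variables have all moments, so $\|W_j\|_q=O(N^{-j/2})$. At both $(P_N,P_N)$ and $(P_N,P)$, we have $\E W_1=0$, and $\E W_3$ and $\E W_4$ are $O(N^{-2})$, since a term in which some observation occurs only once has mean zero. By Lemma \ref{lem2} with $k=4$,
\begin{align}
R_N-N\,\E[P_N\ell(\hat\gamma)]_N=N\,\E\{W_2(P_N,P)-W_2(P_N,P_N)\}+O(N^{-1}).
\label{second}
\end{align}

Let dots denote derivatives in $\gamma$, evaluated at $\gamma^\dagger$, and put
\begin{gather*}
\xi=-J^{-1}\psi(u;\gamma^\dagger),\qquad\Sigma=\E\xi\xi^\T,\qquad\dot\cL=\E\dot\ell,\qquad\ddot\cL=\E\ddot\ell,\\
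b=-J^{-1}\Big\{\E(\dot\psi\,\xi)+\frac12\sum_{j,l}\Sigma_{jl}\,\E\frac{\partial^2\psi}{\partial\gamma_j\partial\gamma_l}\Big\}.
\end{gather*}
By \eqref{rec}, $\delta_1(P_N)=P_N\xi$, and the quadratic part of $\delta_2(P_N)$ has expectation $b/N$. Writing $\tilde v_2$ for the quadratic part of $v_2$, we have
\[
W_2(Q,Q')=\{(Q'-P)\dot\ell\}^\T v_1+\dot\cL^\T\tilde v_2+\tfrac12v_1^\T\ddot\cL v_1 .
\]
At $Q'=P$, the first term and the $\eta$-parts of $v_1$ and $\tilde v_2$ vanish. The leading term of \eqref{second} is therefore
\begin{align}
\Pi\equiv-\E(\dot\ell^\T\xi)-\dot\cL_\eta^\T b_\eta-{\rm tr}(\ddot\cL_{\theta\eta}\Sigma_{\eta\theta})-\tfrac12{\rm tr}(\ddot\cL_{\eta\eta}\Sigma_{\eta\eta}).
\label{pen}
\end{align}

Let $\hat\Pi$ be \eqref{pen} with $\gamma^\dagger$ replaced by $\hat\gamma$ and $\E$ by $P_N$, and set it to zero if it is undefined. The causal risk information criterion is
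\[
\CRIC\equiv N[P_N\ell(\hat\gamma)]_N+[\hat\Pi]_N.
\]
Near its limit, $\hat\Pi$ is a smooth function of sample averages of $\psi$, $\ell$, their derivatives and products of these, evaluated at $\hat\gamma$. By \eqref{root} and Taylor's theorem, $[\hat\Pi]_N$ equals $\Pi$, plus a centered average, plus a quadratic form in centered averages, plus a remainder $\prec N^{-3/2}$. The truncation controls the exceptional event. Hence $\E[\hat\Pi]_N=\Pi+O(N^{-1})$ and $\|[\hat\Pi]_N-\Pi\|_2=O(N^{-1/2})$.

It remains to compare $\CRIC$ with $\XIC_2$. In $L^2$, $T=W_0+W_1+W_2+O(N^{-3/2})$, so Lemma \ref{lem1} shows that the bias of $\XIC_2$ is $O(N^{-1/2})$. For centered variables $a$ and $a'$, the operator $\cJ_2$ sends $P_Sa$ and $P_Va$ to $P_Na$, and it sends $P_Sa\,P_Sa'$ to $P_Na\,P_Na'$. It sends $P_Sa\,P_Va'$ and $P_Va\,P_Va'$ to $P_Na\,P_Na'-\hat s/N$, where $\hat s$ is the unbiased sample covariance of $a$ and $a'$. Since $\hat s$ is a constant plus $O(N^{-1/2})$ in $L^2$, so is $\XIC_2-\CRIC$. That constant is zero, because both biases tend to zero. We have thus established the following.

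\begin{theorem}
\label{th2}
Assume the fixed setting, (C1)--(C4), and that one of the two working models is correct. Then
\[
\E(\CRIC)-R_N=O(N^{-1}),\qquad\|\CRIC-\XIC_2\|_2=O(N^{-1/2}).
\]
\end{theorem}

We propose $\CRIC$ for routine use, since it needs one fit and a few sample averages. It shows that the true weights do admit a practical criterion, once the goodness-of-fit term is augmented. Also, $\CRIC/N$ converges to $L(\theta^\dagger)$. Among finitely many candidates, it therefore selects one with the smallest limiting causal loss with probability tending to one, in particular in the example of Section \ref{sec:risk}.

\section{Criterion with exponentially small bias}
\label{sec:exp}

We now let the order of extrapolation grow in proportion to $N$, under the following condition.

\begin{itemize}
\item[(A)] The setting is fixed, $\Gamma$ is compact, $\gamma^\dagger$ is an interior point and the only zero of $\E\psi$ in $\Gamma$, and $J$ is nonsingular. For some $\rho>0$, the functions $\psi(u;\cdot)$ and $\ell(u;\cdot)$ extend holomorphically to the open $\rho$-neighborhood $\Gamma_\rho$ of $\Gamma$ in $\mathbb{C}^D$. There they are bounded by $M(u)$, where $\E\exp\{M(u)/B\}\le2$ for some $B>0$.
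\end{itemize}

The analytic part of (A) holds for the logistic and Gaussian models of Section \ref{sec:prep} if the covariates are bounded and $y$ is sub-Gaussian. By Cauchy's estimates, (A) implies (C1)--(C4) with $Z$ the identity and a smaller $\rho$. Constants in this section do not depend on $N$, $m$, $k$ or $q$.

Let $X_S=(P_S-P)(\psi,\ell)$, regarded as a function of $\gamma$. For a holomorphic function $x=(x_\psi,x_\ell)$, let $|x|_*$ be its supremum norm on $\Gamma_{\rho/2}$. The mean value property gives $|X_S|_*\le C\int_{\Gamma_\rho}|X_S(\gamma)|\,d\gamma$. By Bernstein's inequality for sub-exponential variables, $\|X_S(\gamma)\|_q\le C(\sqrt{q/N}+q/N)$ for $|S|\ge N/8$. Minkowski's inequality then yields
\begin{align}
\big\|\,|X_S|_*\big\|_q\le C\sqrt{q/N}\qquad(1\le q\le N).
\label{conc}
\end{align}

Choose $r_1<\rho/4$ so that $\Gamma$ contains the real ball of radius $r_1$ about $\gamma^\dagger$, and so that the Jacobian of $J^{-1}\E\psi$ is within $1/4$ of the identity on the closed complex ball $\mathcal{B}$ of that radius. Then choose
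\[
0<r_0<\inf\{|\E\psi(u;\gamma)|:\gamma\in\Gamma,\ |\gamma-\gamma^\dagger|\ge r_1\}
\]
so small that $|x|_*\le r_0$ implies both $|J^{-1}x_\psi(\gamma^\dagger)|\le r_1/2$ and $|J^{-1}\dot x_\psi|\le1/4$ on $\mathcal{B}$.

For such $x$, the map $\gamma\mapsto\gamma-J^{-1}(\E\psi+x_\psi)(\gamma)$ is a contraction of $\mathcal{B}$ into itself. Denote its fixed point by $\gamma(x)=(\theta(x),\eta(x))$. As a uniform limit of iterates, it depends holomorphically on $x$ along complex lines, and it is real when $x=X_S$. The choice of $r_0$ excludes roots in $\Gamma\setminus\mathcal{B}$, so $\hat\gamma_S=\gamma(X_S)$ whenever $|X_S|_*\le r_0$.

Put $\Delta=\max(|x|_*,|x'|_*)$ and, for $\Delta\le r_0$,
\[
F(x,x')=(\E\ell+x'_\ell)(\theta(x),\eta(x')).
\]
This is bounded by $B_0=|\E\ell|_*+r_0$. Let $F_j(x,x')$ be the $j$-th Taylor coefficient of $\sigma\mapsto F(\sigma x,\sigma x')$ at zero. By implicit differentiation, $F_j$ is a homogeneous polynomial of degree $j$ in finitely many derivatives of $x$ and $x'$ at $\gamma^\dagger$. Cauchy's estimate gives $|F_j(x,x')|\le B_0(\Delta/r_0)^j$ for all $x$ and $x'$. In particular, $\sum_{j\le k}F_j(X_S,X_V)$ has degree at most $k$ in each of $P_S$ and $P_V$.

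For $N\ge B_0$, we claim that, for every sample and every $k\ge0$,
\begin{align}
\Big|T(S,V)-\sum_{j\le k}F_j(X_S,X_V)\Big|\le C(2\Delta/r_0)^{k+1},\qquad\Delta=\max(|X_S|_*,|X_V|_*).
\label{path}
\end{align}
If $\Delta\le r_0/2$, then $T=F(X_S,X_V)$, and the left-hand side is at most the tail of a geometric series. If $\Delta>r_0/2$, then $|T|\le B_0+\Delta$ and $\sum_{j\le k}|F_j|\le2B_0(2\Delta/r_0)^k$, which again gives \eqref{path}. By \eqref{dr}, the same bound holds with $L(\hat\theta)$ in place of $T$ and $(X_{\{1,\ldots,N\}},0)$ in place of $(X_S,X_V)$.

We combine \eqref{conc} and \eqref{path} with Lemma \ref{lem1} in two ways. Taking $k=m$, the polynomial part contributes no bias. Taking $k=m-1$, the operators $\cJ_m$ and $\cJ_{m-1}$ agree on the polynomial part, so it cancels from $\Omega_m\equiv\XIC_m-\XIC_{m-1}$. Absorbing the factor $121^m$ into a constant $C_1\ge1$, we obtain, for $2\le m\le N/4$,
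\begin{align}
|\E(\XIC_m)-R_N|&\le N\{C_1(m+1)/N\}^{(m+1)/2},\label{biasm}\\
\|\Omega_m\|_q&\le N(C_1qm/N)^{m/2}\qquad(1\le q\le N/m).\label{incr}
\end{align}

These bounds suggest stopping at $m_0=\lfloor c_0N\rfloor$ with $c_0=1/(16C_1)$, much as an asymptotic series is stopped near its least term. However, $C_1$ is unknown. We avoid it by truncating the increments:
\[
\XIC_*\equiv\XIC_2+\sum_{m=3}^{\lfloor N/4\rfloor}[\Omega_m]_{N2^{-m}}.
\]

Let $N$ be large enough that $m_0\ge3$. The terms with $m>m_0$ total at most $N2^{-m_0}$ for every sample. For $3\le m\le m_0$, take $q=c_0N/m\ge1$ in \eqref{incr}, which gives $\|\Omega_m\|_q\le N4^{-m}$. Since $\E|W-[W]_b|\le b(\|W\|_q/b)^q$ for $b>0$,
\[
\E\big|\Omega_m-[\Omega_m]_{N2^{-m}}\big|\le N2^{-m}2^{-mq}=N2^{-m}2^{-c_0N}.
\]
Summing over $m$ gives $\E|\XIC_*-\XIC_{m_0}|\le2N2^{-m_0}$. By \eqref{biasm}, the bias of $\XIC_{m_0}$ is at most $N2^{-m_0}$. The bias of $\XIC_*$ is therefore at most $3N2^{-m_0}\le6N2^{-c_0N}$.

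Lastly, take $q=2$ in \eqref{incr}. Because $2C_1m/N\le1/8$ for $m\le m_0$,
\[
\|\XIC_*-\XIC_2\|_2\le N\sum_{m=3}^{m_0}(2C_1m/N)^{3/2}\,8^{-(m-3)/2}+N2^{-m_0}=O(N^{-1/2}).
\]
Together with Theorem \ref{th2}, this gives our main result.

\begin{theorem}
\label{th3}
Assume (A) and that one of the two working models is correct. There is $c_0>0$ such that, for all sufficiently large $N$,
\[
|\E(\XIC_*)-R_N|\le6N2^{-c_0N}.
\]
Moreover, $\|\XIC_*-\CRIC\|_2=O(N^{-1/2})$.
\end{theorem}

The second assertion shows that, although the extrapolation weights are exponentially large, the added noise is negligible even relative to the penalty. The bias bound is uniform over any family of laws for which $\rho$, $B$, $r_0$ and $r_1$ can be chosen in common, since only these, $D$ and $\Gamma$ enter $C_1$ and $B_0$.

\section{Lower bounds}
\label{sec:low}

Both of our lower bounds come from one family, in which both working models are correct. Let $H=2$ and $d^{(1)}=d^{(2)}=1$, and let $z$ be uniform on $\{1,\ldots,K\}$. In stratum $j$, the first treatment has probability $e_j\in[1/4,3/4]$, and $y^{(1)}$ is Bernoulli with mean $\mu_j\in\{2/3,5/6\}$. The outcome $y^{(2)}$ is a fair coin and is modeled as such. Call this family $\mathcal{P}_K$.

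The candidate model gives $y^{(1)}$ the logit $\theta\in\Theta=[1/2,2]$. The working models have the logits $\sqrt K\alpha_z$ and $\sqrt K\beta_z$, with $\mathcal{H}=[-2,2]^{2K}$. Thus $D=2K+1$ and, with $\bar\mu=K^{-1}\sum_j\mu_j$,
\begin{align}
L(\theta)=-2\bar\mu\theta+2\log(1+e^\theta)+2\log2.
\label{exL}
\end{align}

Let us check that the earlier theorems apply. Take $Z\gamma=(\theta,\sqrt K\alpha_z,\sqrt K\beta_z)$. Then $|Z|=\sqrt K$, and $\E Z^\T Z$ is the identity. Since both working models are correct, $J$ is diagonal, and its diagonal entries are bounded away from zero. The three coordinates of $ZJ^{-1}\E(Z^\T a)$ are bounded multiples of $\E a_1$, $\E(a_2\mid z)$ and $\E(a_3\mid z)$, which proves (C3). Condition (C2) holds with $\rho=1/10$, because the linear predictors are bounded, and (C4)(i) holds by convexity. Theorem \ref{th1} therefore applies uniformly over $\mathcal{P}_K$ when $D\le N^{1-\kappa}$. For $K=1$, (A) holds, and the bias bound of Theorem \ref{th3} is uniform by compactness.

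First, let $K=1$, and let $\mathcal{C}$ be any real function of the data. For fixed $\mu$, the bias $b_\mu(e)=\E\mathcal{C}-R_N$ is a polynomial in $e$ of degree at most $N$. We evaluate this polynomial at $e=0$, outside the family. There no subject receives the first treatment, so the law of the data does not depend on $\mu$. By \eqref{exL},
\[
b_{5/6}(0)-b_{2/3}(0)=\tfrac13N\,\E_{e=0}\hat\theta\ge N/6.
\]
Hence $|b_\mu(0)|\ge N/12$ for one of the two values of $\mu$. Chebyshev's extremal inequality states that a polynomial of degree at most $N$ that is bounded by one on $[-1,1]$ is bounded by $(2+\sqrt3)^N\le4^N$ at $\pm2$. Applying it in the variable $4e-2$ gives $\sup_{1/4\le e\le3/4}|b_\mu(e)|\ge N4^{-N}/12$.

Next, let $K\ge N^{1+\kappa}$, and suppose that $\sup_{\mathcal{P}_K}\E\mathcal{C}^2\le N^A$ for some $A\ge0$. We use moment matching, as Zeng et al.\ (2024) do for the average treatment effect with discrete covariates. Fix an integer $m$ with $\kappa m>A+1$. Lagrange interpolation gives a signed measure $\nu=\nu^+-\nu^-$ on $m+1$ points of $[1/4,3/4]$ such that $\int p\,d\nu=p(0)$ for every polynomial $p$ of degree at most $m$. Let $\Lambda$ be its total variation, and let $1_\mu$ denote a point mass. Define two distributions of $(e,\mu)$ by
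\[
\pi_1=(\nu^+\otimes1_{5/6}+\nu^-\otimes1_{2/3})/\Lambda,\qquad\pi_0=(\nu^+\otimes1_{2/3}+\nu^-\otimes1_{5/6})/\Lambda.
\]
Their means of $\mu$ differ by $1/(6\Lambda)$.

The probability of any outcome of at most $m$ observations from one stratum is a polynomial in $e$ of degree at most $m$, whose value at $e=0$ does not depend on $\mu$. It therefore has the same integral under $\pi_0$ and $\pi_1$. Now draw the pairs $(e_j,\mu_j)$ independently from $\pi_0$ or from $\pi_1$. The two resulting laws of the data agree on the event that no stratum has more than $m$ observations. The complement of this event has probability at most $N^{m+1}/K^m\le N^{1-\kappa m}$.

By the Cauchy--Schwarz inequality, the two averages of $\E\mathcal{C}$ differ by at most $2N^{(A+1-\kappa m)/2}=o(1)$. The two laws of the bounded variable $\hat\theta$ differ by $o(1)$ in total variation, and $\bar\mu$ is within $O(K^{-1/2})$ of its mean in $L^2$. By \eqref{exL} and $\hat\theta\ge1/2$, the two averages of $R_N$ thus differ by at least $N/(6\Lambda)-o(N)$. One of the two average biases is then at least $N/(12\Lambda)-o(N)$ in absolute value, and we have the following.

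\begin{theorem}
\label{th4}
(i) For every $N$ and every criterion $\mathcal{C}$,
\[
\sup_{\mathcal{P}_1}|\E\mathcal{C}-R_N|\ge N4^{-N}/12.
\]
(ii) For all $\kappa>0$ and $A\ge0$, there is $c>0$ such that, for all large $N$ and all $K\ge N^{1+\kappa}$, every criterion with $\sup_{\mathcal{P}_K}\E\mathcal{C}^2\le N^A$ satisfies $\sup_{\mathcal{P}_K}|\E\mathcal{C}-R_N|\ge cN$.
\end{theorem}

Theorems \ref{th3} and \ref{th4}(i) show that the minimax bias lies between $e^{-CN}$ and $e^{-cN}$ for some positive constants. In particular, no exactly unbiased criterion exists in general. Theorems \ref{th1} and \ref{th4}(ii) show that, among criteria with polynomially bounded second moments, the critical exponent of the dimension is one. The model with $\theta$ fixed at zero has the known risk $4N\log2$, so both lower bounds also apply to the difference in risk between two candidates.

\section{Extension}
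\label{sec:ext}

Correctness of a working model entered the proofs of Theorems \ref{th1}--\ref{th3} only through \eqref{dr}. Nor did we use any relation between $\ell$ and $\psi$. These theorems therefore hold for the target $N\E\ell(u_0;\hat\theta,\eta^\dagger)$ with any pair $(\ell,\psi)$ that satisfies the respective conditions.

For instance, keep the doubly robust $\psi$ and take
\[
\ell(u;\gamma)=-2\sum_ht^{(h)}w^{(h)}(z;\alpha)\log f(y\mid x^{(h)};\theta).
\]
The target is then exactly the risk of Baba and Ninomiya (2021). All three bias bounds hold for it, even if both working models are wrong.

One may also replace $\log f$ in the augmented loss by an outlier-resistant function, or replace the score of $\alpha$ by covariate balancing equations, provided that the conditions continue to hold. Identity \eqref{dr} is unaffected as long as one working model is correct at $\eta^\dagger$. With a single treatment and no nuisance parameter, Theorem \ref{th3} gives an exponentially small bias for the ordinary Kullback--Leibler risk of a misspecified analytic model.

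\section{Conclusion}
\label{sec:con}

We have shown that the risk with the true propensity weights can be estimated doubly robustly with the accuracy required of an information criterion. The bias is $O(N^{-1})$ for a closed-form criterion, smaller than any prescribed power of $N^{-1}$ in nearly linear dimension, and exponentially small for analytic models of fixed dimension. The exponential order and the exponent of the dimension cannot be improved.

Some limitations remain. We have not determined the best constant in the exponent or the behavior for $D$ proportional to $N$, and the lower bound on the dimension uses a stratified design. Our conditions require moments of all orders, and we report no numerical experiments. The extrapolated criteria average over all sample splits and are expensive to compute. Averaging over randomly drawn splits leaves the expectation of $\XIC_m$ unchanged but adds variance, and Theorem \ref{th3} is proved only for the complete average. A fast algorithm with the same guarantees is a natural next problem.

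\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Akaike, H. (1973). Information theory and an extension of the maximum likelihood principle. In \textit{2nd International Symposium on Information Theory}, 267--281.
\item Baba, T., Kanemori, T. and Ninomiya, Y. (2017). A $C_p$ criterion for semiparametric causal inference. \textit{Biometrika} 104, 845--861.
\item Baba, T. and Ninomiya, Y. (2021). Doubly robust criterion for causal inference. arXiv:2110.14525.
\item Bang, H. and Robins, J. M. (2005). Doubly robust estimation in missing data and causal inference models. \textit{Biometrics} 61, 962--972.
\item Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. \textit{Ann. Probab.} 33, 514--560.
\item Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
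\item Chen, J. M. and Shpitser, I. (2026). Score-based methods for selecting direct causes in reweighted distributions. arXiv:2610.09100.
\item Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. \textit{IEEE Trans. Inform. Theory} 66, 4392--4418.
\item Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2023). Semiparametric counterfactual density estimation. \textit{Biometrika} 110, 875--896.
\item Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.
\item Konishi, S. and Kitagawa, G. (1996). Generalised information criteria in model selection. \textit{Biometrika} 83, 875--890.
\item Ninomiya, Y. (2022). Information criteria for sparse methods in causal inference. arXiv:2203.15308.
\item Platt, R. W., Brookhart, M. A., Cole, S. R., Westreich, D. and Schisterman, E. F. (2013). An information criterion for marginal structural models. \textit{Stat. Med.} 32, 1383--1393.
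\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
\item Scharfstein, D. O., Rotnitzky, A. and Robins, J. M. (1999). Adjusting for nonignorable drop-out using semiparametric nonresponse models. \textit{J. Amer. Statist. Assoc.} 94, 1096--1120.
\item Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. \textit{J. Amer. Statist. Assoc.} 66, 524--533.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Found. Comput. Math.} 12, 389--434.
\item van der Laan, M. J. and Dudoit, S. (2003). Unified cross-validation methodology for selection among estimators and a general cross-validated adaptive epsilon-net estimator. U.C. Berkeley Division of Biostatistics Working Paper 130.
\item Yanagihara, H. and Fujisawa, H. (2012). Iterative bias correction of the cross-validation criterion. \textit{Scand. J. Stat.} 39, 116--130.
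\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}

\end{document}
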